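# Coupling time in the overloaded queue with impatience: case of many servers and short patience

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two M/M/$S$+G queues with fixed load $\rho>1$ and unit mean service time are fed with the same customers, one starting in steady state and the other empty. We determine how long their workload vectors take to coincide as $S\to\infty$, when the patience $D$ is uniformly $o(1/S)$. The answer is governed by $\kappa_S=(\rho-1)^3S^3\,\mathbb E[D^2]/(2\rho)$. If $\kappa_S$ converges, the coupling time is of order $S$, and its rescaled limit is the extinction time of a logistic birth-and-death process. If $\kappa_S\to\infty$, it equals $S\exp((1+o(1))\kappa_S)$ in probability. We also treat a patience $\epsilon/S$ with $\epsilon$ small and fixed. The coupling time is then exponential in $S$, whereas it is linear for the loss system.

## 1 Introduction

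The backwards scheme of Loynes [14] and the renovation theory of Borovkov [4] construct the steady state of a queue as a function of its past input. Moyal [15] carried out this construction for the First Come, First Served (FCFS) queue with $S$ servers and impatient customers, whose workload recursion is not monotonic. He bounds it by monotonic recursions, and shows under a renovation condition that the workload forgets its initial value in finite time. The loss system is included as the case of null patience.

Such constructions are used to compare systems fed with the same customers, and to sample the steady state by coupling from the past [17]. Both uses raise a quantitative question: *how much of the past does the stationary workload depend on, and does a little patience change the answer?* With Poisson arrivals of rate $\rho S$ and unit mean service time, the explicit renovating event of [15, Corollary 1] has probability $e^{-\rho S(1+\mathbb E D)}$. This suggests a bound that is exponential in $S$ and almost insensitive to a short patience.

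We answer the question for the overloaded M/M/$S$+G queue with patience at most a small multiple of $1/S$. The loss system couples in a time of order $S$. This order persists up to a patience of order $S^{-3/2}$, which is far shorter than an inter-arrival time. Beyond it, the coupling time grows exponentially in $S^3\mathbb E[D^2]$. Throughout this range the *law* of the workload relaxes in bounded time (Remark 1).

Informally, the mechanism is as follows. Call a customer *single* if only one of the two systems serves her. Without patience, a departing single is replaced by another one, unless singles of the two systems leave almost together, in which case they cancel. With patience, the departure of a single can also make a customer start service at slightly different times in the two systems. When that customer leaves, a deadline may fall between her two departure times, and this creates a pair of singles. Singles thus reproduce at a linear rate and cancel at a quadratic rate.

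The closest quantitative result that we know is due to Blanchet and Dong [2]. For loss systems with renewal arrivals and general service times, under moment and regularity assumptions, they bound the mean coalescence time by $o(S^\delta)$ for every $\delta>0$ when $\rho<1$. They also give a sub-exponential bound in the Halfin–Whitt regime with enough spare capacity. These bounds cover neither overload nor impatience. Coupling from the past for stable multi-server queues without abandonment is developed in [3, 5], and the relaxation in law of Erlang's model is studied in [6].

That a coupling can be much slower than relaxation is known in statistical physics as damage spreading [1], and a logistic equation is the usual mean-field description of the damage (see [16]). The conversion of a small displacement into a large one, with probability proportional to its size, is the mechanism studied by Gorodetski and Kleptsyn [7] for random double rotations. We also borrow the separation of time scales for large loss systems from Hunt and Kurtz [10].

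For exponential service times, fixed $\rho>1$ and short patience, we obtain the following results, which to our knowledge are new:

- the limit law of the coupling time up to the critical scale $S^{-3/2}$, the loss system included (Theorem 1);
- its exponential rate beyond that scale, and the mean number of customers whose fate depends on the initial state (Theorem 2);
- a matching lower bound for every reconstruction of the stationary workload from the recent input (Corollary 1);
- the corresponding coupling times when the two systems initially differ by one service time (Theorem 3).

## 2 Preliminary

### 2.1 Main notation

For $u\in\mathbb R^S$, $\overline u$ is the increasing rearrangement of $u$ and $u^+$ its coordinate-wise positive part. We set $\mathbf e_1=(1,0,\dots,0)$ and $\mathbf 1=(1,\dots,1)$. The increments of a function $f$ on $\mathbb N$ are always denoted by $g(j)=f(j+1)-f(j)$. The positive constants $c,C$ may change from line to line, and depend only on $\rho$ and on their subscripts.

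### 2.2 The logistic birth-and-death process

For $\kappa\ge0$, consider the process on $\mathbb N$ with birth rate $\kappa j$ and death rate $j^2$, a logistic branching process in the sense of Lambert [12]. Its generator is
$$\mathcal L_\kappa f(j)=\kappa j\,g(j)-j^2g(j-1)\quad(j\ge1),\qquad \mathcal L_\kappa f(0)=0 .$$
Let $\xi_1,\xi_2,\dots$ be independent, with $\xi_j$ distributed as the passage time from $j$ to $j-1$. The extinction time from $j\le\infty$ is $\zeta_j(\kappa)=\sum_{i\le j}\xi_i$. The classical formula
$$\mathbb E\xi_j=\sum_{i\ge j}i^{-2}\prod_{l=j}^{i-1}\frac{\kappa}{l}$$
and the bound $\prod_{l=j}^{i-1}l\ge(i-j)!$ give
$$\mathbb E[\zeta_\infty-\zeta_j]\le e^\kappa\sum_{i>j}i^{-2}.\tag{1}$$

**Lemma 1.**

(i) *The function $f(j)=\mathbb E\zeta_j$ is increasing and concave. It satisfies $f\le2e^\kappa$, $g(0)\ge1$, and $\mathcal L_\kappa f(j)=-1$ for $j\ge1$.*

(ii) *Let $\lambda>0$, $u(j)=\mathbb Ee^{-\lambda\zeta_j}$ and $B\ge\kappa+4+\lambda$. Then $f=1-u$ is increasing and concave, and $Bg(0)\ge\lambda$. For $j\geq 1$ we have $\mathcal L_\kappa f(j)=-\lambda u(j)$ and $g(j-1)\le Bg(j)$. Moreover, $u(j)$ is jointly continuous in $(\kappa,\lambda,j)$, including at $j=\infty$.*

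*Proof.* The generator identities follow by conditioning on the first jump. Slow the process down by the factor $i/(i+1)$ at level $i+1$. Its rates there become $\kappa i$ and $i(i+1)\ge i^2$, so $\xi_{j+1}$ is stochastically smaller than $\xi_j$. This gives concavity in both cases, since $g(j)=\mathbb E\xi_{j+1}$ in (i) and $g(j)=u(j)(1-\mathbb Ee^{-\lambda\xi_{j+1}})$ in (ii).

The part of $\xi_j$ spent at level $j$ is exponential with rate $j^2$. Hence $g(0)\ge1$ in (i), and $\lambda u(j)\le((j+1)^2+\lambda)g(j)$ in (ii). Together with $j^2g(j-1)=\kappa jg(j)+\lambda u(j)$, this proves the inequalities involving $B$.

Continuity for fixed finite $j$ holds because extinction takes finitely many jumps. The remaining claims follow from (1). ∎

### 2.3 The Mecke formula

Let $\mathcal P$ be a Poisson process with $\sigma$-finite intensity $\mu$. For measurable $h\ge0$,
$$\mathbb E\sum_{e_1,\dots,e_q\in\mathcal P\text{ distinct}}h(e_1,\dots,e_q,\mathcal P)=\int\mathbb E\,h(e_1,\dots,e_q,\mathcal P\cup\{e_1,\dots,e_q\})\,d\mu^{q}.\tag{2}$$
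See [13, Theorem 4.4].

## 3 FCFS system with $S$ servers and impatient customers

### 3.1 The model

Fix $\rho>1$. Customers arrive according to a Poisson process of rate $\rho S$, with inter-arrival times $\tau_n$. Their service times $\sigma_n$ are exponential with mean 1. Their patience times $D_n$ are copies of an integrable variable $D\geq0$, whose law may depend on $S$. All these variables are independent.

A customer is lost if her service has not begun by her *deadline*, that is, her arrival time plus her patience. Except in Corollary 2, we assume that for some constant $\epsilon_S>0$,
$$D\le\epsilon_S/S\quad\text{a.s.}$$

### 3.2 Workload vector and coupling time

Let $W(t)$ be the ordered vector of the workloads of the servers, counting only the customers who will be served. Just before arrivals it obeys the recursion of [15], which extends that of Kiefer and Wolfowitz [11]:
$$W_{n+1}=\overline{\left[W_n+\sigma_n\mathbf 1_{\{W_n(1)\le D_n\}}\mathbf e_1-\tau_n\mathbf 1\right]^+}.$$
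There is a unique stationary version, and it is a function of the past input [15, Corollary 1]. Indeed, the system is empty whenever the infinite-server queue with holding times $\sigma_n+D_n$ is.

From time 0 on, we feed two systems with the same customers, each customer keeping her own service and patience times. Their workloads $W$ and $W'$ agree from the *coupling time*
$$T=\inf\{t\ge0:W(t)=W'(t)\}$$
onwards. Our assumption on the initial states is the following.

**(H)** The two initial populations are disjoint and independent of the later input. Their remaining patience times are at most $\epsilon_S/S$. Given these times and the numbers of customers, all residual service times are independent and exponential with mean 1. With probability tending to 1, the first system has at least $S/2$ busy servers.

This holds when the first system is stationary and the second starts empty, or from an independent stationary state. Indeed, by balance of rates, the stationary number $I$ of idle servers satisfies $\rho\,\mathbb P(I=i+1)\le\mathbb P(I=i)$.

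## 4 Coupling results

Set
$$a=\frac{2\rho}{(\rho-1)^2},\qquad\kappa_S=\frac{(\rho-1)^3}{2\rho}\,S^3\,\mathbb E[D^2].$$
Let $N_{\neq}(t)$ be the number of customers who arrive in $(0,t]$ and are served by exactly one of the two systems.

### 4.1 Main results

**Theorem 1.** *Assume (H), $\epsilon_S\to0$ and $\kappa_S\to\kappa\in[0,\infty)$. Then $aT/S$ converges in distribution to $\zeta_\infty(\kappa)$.*

**Theorem 2.** *For every $\eta\in(0,1)$ there exists $\epsilon_0=\epsilon_0(\rho,\eta)>0$ with the following property. Assume (H), $\epsilon_S\le\epsilon_0$ and $\kappa_S\to\infty$.*

(i) *We have*
$$\mathbb P\left(Se^{(1-\eta)\kappa_S}<T\le Se^{(1+\eta)\kappa_S}\right)\longrightarrow1 .$$

(ii) *If $S\log S\le t_S\le Se^{\kappa_S/2}$, then for all large $S$,*
$$1-\eta\le\frac{\mathbb EN_{\neq}(t_S)}{2\kappa_St_S}\le1+\eta .$$

For the loss system, the limit in Theorem 1 is a sum of independent exponential variables of rates $1,4,9,\dots$, whose mean is $\pi^2/6$.

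If instead $D=\epsilon/S$ with $\epsilon$ small and fixed, then $\kappa_S$ is proportional to $S$ and $T$ is exponential in $S$. Part (ii) shows that the two systems then differ in whom they serve. For an exponentially long time, a mean proportion close to $(\rho-1)^3\epsilon^2/\rho^2$ of the customers is served by one system and lost by the other.

Changing one service time has the same effect on the coupling time.

**Theorem 3.** *Replace (H) by the following assumption: at time 0 both systems are full, nobody waits, and they share $S-1$ residual service times. The $S+1$ distinct residual times are exponential with mean 1, and independent of each other and of the input. Then Theorem 1 holds with $\zeta_1(\kappa)$ in place of $\zeta_\infty(\kappa)$, and the probability in Theorem 2(i) has lower limit at least $1-\eta$.*

Theorems 1, 2 and 3 are proved in Section 5.

### 4.2 Consequences

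**Backwards schemes.** Theorem 2 identifies the length of past on which the stationary workload depends.

**Corollary 1.** *Let $W$ be stationary, with $\epsilon_S\le\epsilon_0(\rho,\eta)$ and $\kappa_S\to\infty$. With probability tending to 1, the system started empty at time $-Se^{(1+\eta)\kappa_S}$ has workload $W(0)$ at time 0. On the other hand, if $t=Se^{(1-\eta)\kappa_S}$, then $\mathbb P(\widehat W=W(0))\to0$ for every function $\widehat W$ of the input during $(-t,0]$.*

*Proof.* The first claim is Theorem 2(i), shifted in time. For the second, start two systems at time $-t$ from independent stationary states. Given the input during $(-t,0]$, their workloads at time 0 are independent and identically distributed. By Jensen's inequality,
$$\mathbb P(\widehat W=W(0))^2\le\mathbb P(W(0)=W'(0))=\mathbb P(T\le t).\qquad∎$$

The lower bound applies to any choice of renovating events for the workload recursion. It does not restrict samplers that couple the service times in another way.

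**Exponential patience.** The Erlang-A model is reached by truncation.

**Corollary 2.** *Let $D$ be exponential with mean $d_S=o(S^{-4/3})$, so that $\kappa_S=(\rho-1)^3S^3d_S^2/\rho$. Let one system start in steady state and the other empty. If $\kappa_S\to\kappa<\infty$, then $aT/S$ converges in distribution to $\zeta_\infty(\kappa)$. If $\kappa_S\to\infty$, then $\log(T/S)/\kappa_S\to1$ in probability.*

*Proof.* Truncate all patience times at $d_S(3\kappa_S+4\log S)$, which is $o(1/S)$. This multiplies $\kappa_S$ by $1+o(1)$. With probability tending to 1, nobody waits at time 0 and no customer arriving before time $S^2e^{2\kappa_S}$ is affected. Now apply Theorems 1 and 2. ∎

## 5 Proofs

Throughout this section time is multiplied by $S$. Arrivals have rate $\rho$, service times have mean $S$, and the coupling time is $ST$. We write $\epsilon=\epsilon_S$ and $\kappa=\kappa_S$, so that in the new units
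$$D\le\epsilon,\qquad a\kappa=S(\rho-1)\,\mathbb E[D^2].$$
We always take $\epsilon\le1$, and small enough in terms of $\rho$.

### 5.1 Cycles

Say that a customer *rings* when she first completes service in one of the two systems. She leaves the other system at most $\epsilon$ later. Add an independent Poisson process of *ticks*, of rate $\nu=\rho/(\rho-1)$. Arrivals, rings and ticks are called *events*. Their total rate is at most $\rho+\nu+2$.

A tick is *quiet* if nobody is waiting and all $2S$ servers hold customers who have not rung. A *cycle* is the interval between two successive quiet ticks. At a quiet tick, each customer in service is of one of three types:

- *common*, if she entered service at the same time in both systems;
- *shifted*, if she entered service in both, at times that differ by her *shift* $\delta\in(0,\epsilon]$;
- *single*, if only one system serves her.

Both systems hold the same number $k$ of singles. Let $m$ be the number of shifted customers and $\ell$ the sum of their shifts. Put
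$$x=k/S,\qquad y=m/S,\qquad z=x+y,\qquad w=\ell/S .$$
Given the history of events, the times until these customers ring are independent and exponential. Hence, almost surely, $W=W'$ at a quiet tick if and only if $z=0$.

Consider a cycle starting at time 0. The $S+k$ customers then present are *old*, and get negative labels. Those who arrive later are *young*, and get the labels $1,2,\dots$. We generate the cycle from a Poisson process $\mathcal P$ made of the arrivals with their patience times, the ticks, and *bells* of rate $1/S$ for each label. A customer rings at the first bell with her label after she first enters service. By the memoryless property, this construction has the correct law.

Let $L$ be the length of the cycle and $N$ its number of events. Let $X=X_1+X_2$ be the number of old singles who ring in it, split according to their system. Let $m_{\rm out},\ell_{\rm out}$ be the number and total shift of the old shifted customers who ring. Let $m_{\rm in},\ell_{\rm in}$ be those of the young shifted customers present at time $L$. The symbol $\Delta$ denotes an increment over the cycle.

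**Lemma 2.** *From any state, and after adding at most four deterministic points to $\mathcal P$, we have $\mathbb E[e^{cN};L\ge t]\le Ce^{-ct}$ for all $t\geq 0$. If $B>1$ and $x$ is small enough in terms of $B$, then also $\mathbb E[e^{cN}B^X;L\ge t]\le C_Be^{-ct}$.*

*Proof.* First add no point. Let $J$ be the number of servers of the first system that are idle or hold a customer who has rung. Let $r=(\epsilon-\text{time since the last event})^+$, counting time 0 as an event, and let $V=J+\rho r$.

The process $J$ increases by one at rate at most 1, and each event increases $\rho r$ by at most $\rho\epsilon$. While $r>0$, the term $\rho r$ decreases at speed $\rho$. While $r=0$, nobody waits and $J$ counts the idle servers, so $J$ decreases at rate $\rho$ if it is positive. Thus, when $V>0$, the drift of $\rho^{V/2}$ is at most
$$\big(-(\sqrt\rho-1)^2+C\epsilon\big)\rho^{V/2}.$$
When $V=0$ the drift is bounded. Define $V'$ likewise for the second system and set $v=\rho^{V/2}+\rho^{V'/2}$. With $\mathcal F_s$ the history of events, we get
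$$\mathbb E[v(s+t)\mid\mathcal F_s]\le e^{-ct}v(s)+C .$$

Fix a large $v_0$. If $v(s)\le v_0$, the cycle ends within a bounded time $t_0\ge1$ with probability bounded below. It suffices to have no ring, enough arrivals to fill both systems, and then a tick, with all gaps larger than 1. Treat the cases $v(s)\le v_0$ and $v(s)>v_0$ separately, as in [8]. For small $\beta>0$, the conditional mean of $(1+\beta v(s))\mathbf 1_{\{L>s\}}$ then contracts by a factor less than 1 over each period $t_0$. Hence
$$\mathbb P(L>s+t\mid\mathcal F_s)\le Cv(s)e^{-ct}.\tag{3}$$

Now add the points. Inequality (3) persists if none of them lies in $(s,s+t]$. Also $\mathbb Ev(s)\le Ce^{Cs}$, since $J$ is at most the number of events so far. For any constant $b>1$, one of the five intervals $(tb^{-i-1},tb^{-i}]$, $0\le i\le4$, contains no added point. Applying (3) on that interval, with $b$ large, gives $\mathbb P(L>t)\le Ce^{-ct}$.

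On $\{n\le L<n+1\}$, the variables $N-4$ and $X-4$ are bounded by the values at time $n+1$ of counting processes with rates at most $\rho+\nu+2$ and $2x$. Hölder's inequality and summation over $n$ conclude the proof. ∎

The proof of (3) also applies before the first quiet tick, with $v(0)\le C\rho^{S/2}$. The time of that tick therefore has second moment $O(S^2)$.

**Remark 1.** Inequality (3) remains valid if the two systems use independent service times. At the first quiet tick they then have the same conditional law. So, in the original time units, the total variation distance between the laws of $W(t)$ and $W'(t)$ tends to 0 for every fixed $t\ge C$.

A cycle is *crowded* if two of its events are at most $\epsilon$ apart. A *hit* is a pair made of the ring, at a time $t$, of an old customer with shift $\delta$, and an arrival of the cycle whose deadline lies in $[t,t+\delta)$.

Apply (2) to at most four points, at times $t_i$, that are required to be events of the cycle. By Lemma 2, the integrand is at most $Ce^{-c\max t_i}$, even with a weight $e^{cN}$. A bell with young label $i$ can be an event only if $N\ge i$, and $\mathbf 1_{\{N\ge i\}}\le N^2/i^2$, so the sum over young labels converges. In such weighted expectations, each requirement below therefore contributes the stated factor.

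| Requirement | Factor |
|---|---|
| An old single rings | $O(x)$ |
| An old shifted customer rings | $O(y)$, or $O(w)$ if weighted by her shift |
| A young customer rings | $O(1/S)$ |
| The cycle is crowded | $O(\epsilon)$ |
| There is a hit | $O(w)$ |

The factors for distinct rings and for crowding multiply, whether or not the two close events are among those rings.

### 5.2 Pathwise properties

Call a cycle *exceptional* if it is crowded and one of the following occurs: $X\ge2$, or both a young customer and an old non-common customer ring.

Consider the triples made of a ring of an old single, an arrival at a time $s$, and a ring at a time $t>s$ not later than the deadline of that arrival. The two rings may coincide. Let $\Sigma$ be the sum of $t-s$ over the triples of the cycle whose arriving customer is shifted at time $L$.

**Lemma 3.**

(i) *If the cycle is not crowded, then $\Delta k\le0$ and $m_{\rm in}=0$.*

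(ii) *If no old non-common customer rings, then the two systems treat every young customer identically.*

(iii) *If the cycle is not exceptional and has no hit, then $\Delta k\le0$ and*
$$\ell_{\rm in}\le N\ell_{\rm out}\mathbf 1_{\rm crowded}+\Sigma .$$

*Proof.* (i) In each system, every arrival is either served at once or lost, so $m_{\rm in}=0$. At an arrival, let $I_i$ and $k_i$ be the numbers of idle servers and of singles in system $i$. Then $I_1+k_1=I_2+k_2$. A single is created in system 1 only if $I_1>0=I_2$, which implies $k_1<k_2$, and symmetrically for system 2. So $\max(k_1,k_2)$ never increases.

(ii) By induction on the events, the two systems have the same departures and take the same decisions.

(iii) By (i) and (ii), we may assume that the cycle is crowded, that no young customer rings, and that $X\le1$. Let $t_0$ be the time at which a single rings, say in the first system, with $t_0=\infty$ if $X=0$.

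Let $d_n$ be the minimum of $L$ and the deadline of young customer $n$. In the first system, let $c_n$ be the number of departures up to $d_n$, and $A_n$ the number of served customers among $1,\dots,n$. By the FCFS rule, customer $n$ is served if and only if $c_n>A_{n-1}$. Use primes for the second system. Since there is no hit,
$$c_n=c'_n+\mathbf 1_{\{d_n\ge t_0\}} .$$

Suppose that $i$ is the first customer for whom the decisions differ. Then $d_i\ge t_0$, $c'_i=A'_{i-1}$, and only the first system serves her. Let $n>i$ and suppose $A_{n-1}=A'_{n-1}+1$. If $d_n\ge t_0$, the decisions for $n$ agree. If $d_n<t_0$, then $c_n=c'_n\le c'_i\le A'_{n-1}$, and both systems lose her. By induction the second system gains no single, so $\Delta k\le0$.

The $j$-th served young customer starts at the later of her arrival and the $j$-th departure. If $X=0$, both systems serve the same customers and their $j$-th departures differ by at most $\ell_{\rm out}$. Each new shift is then at most $\ell_{\rm out}$.

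If $X=1$, the shift of a customer arriving at time $s$ is at most her longer waiting time. That wait ends by her deadline, and at most $\ell_{\rm out}$ after a ring at some time $t$. It is therefore at most $(t-s)^++\ell_{\rm out}$. ∎

### 5.3 Estimates over one cycle

We now suppose that $\epsilon$, $z$ and $1/S$ are all at most $\gamma$. The notation $o_\gamma(\cdot)$ refers to the limit $\gamma\to0$, uniformly in $S$, in the state and in the law of $D$. Put
$$R=x^2+x\,\mathbb E[D^2]+w+y/S .$$
Note that $z/S\le R$, because $k\le k^2$.

**Lemma 4.** *Fix $B>1$, and let $\Xi=e^{hN}$ with $|h|\le\sqrt\gamma$. Then:*

(i) *$\mathbb EL=1+o_\gamma(1)$ and $\mathbb E[\Xi\, m_{\rm in}]=o_\gamma(z)$. For each old customer, $\mathbb E[\Xi;\text{she rings in the cycle}]=(1+o_\gamma(1))/S$.*

(ii) *$\mathbb E[\Xi;\Delta k=-1]=(a+o_\gamma(1))x^2$ and $\mathbb E[\Xi B^{-\Delta k};\Delta k\le-2]=o_\gamma(x^2)$.*

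(iii) *$(\rho-1-o_\gamma(1))w\le\mathbb E[\Xi;\Delta k=1]\le\mathbb E[\Xi(\Delta k)^+]\le(\rho-1)w+o_\gamma(R)$.*

(iv) *$(1-o_\gamma(1))\,x\,\mathbb E[D^2]\le\mathbb E[\Xi\,\ell_{\rm in}]\le x\,\mathbb E[D^2]+o_\gamma(R)$.*

*Proof.* We first describe the limit of a cycle. The bells of the old common customers have total rate $1-z$. Complete them to a Poisson process of rate 1. Let $I(t)$ start from 0, increase by one at these points, and decrease by one at each arrival that finds it positive. Let $L^\circ$ be the first tick at which $I=0$.

The stationary law of $I$ is $\pi_i=(1-1/\rho)\rho^{-i}$, and $\nu\pi_0=1$. The renewal-reward formula therefore gives
$$\int_0^\infty\mathbb P(t<L^\circ,\ I(t)=i)\,dt=\pi_i .\tag{4}$$
Write $\hat t$ for the time of the first arrival after $t$ that finds $I=0$. Given $I(t)=i$, the mean of $\hat t-t$ is $(i+1)/(\rho-1)$.

We evaluate each main term by (2). Fix the times of the added points, counting two points at distance at most $\epsilon$ as one location, and fix a finite horizon. With probability $1-o_\gamma(1)$, the following holds up to that horizon:

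- apart from the added bells, the only rings are those of old common customers, and they are the upward jumps of $I$;
- the original events are more than $3\epsilon$ away from each other and from the added points.

Away from the added points, both systems then behave as loss systems. Until the first added point, both have $I(t)$ idle servers. This identifies the limit of each integrand, and $\Xi$ may be replaced by 1 in that limit. Lemma 2 gives uniform integrability and the dominating function $Ce^{-c\max t_i}$, so we can pass to the limit in the integrals.

(i) We obtain $\mathbb EL\to\mathbb EL^\circ=1$. A bell of a given old customer, added at time $t$, is a ring of the cycle with limiting probability $\mathbb P(t<L^\circ)$, whose integral is 1. Finally, $m_{\rm in}\le N$, and by Lemma 3 it vanishes unless the cycle is crowded and an old non-common customer rings. This gives $\mathbb E[\Xi\,m_{\rm in}]=O(\epsilon z)$.

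(ii) Old singles who do not ring remain single, so $-\Delta k\le\min(X_1,X_2)$. By Lemma 2 and (2), cycles with $X\ge3$ contribute $O(x^3)$, even with the weight $B^X$. It remains to evaluate $\mathbb E[\Xi X_1X_2;\Delta k=-1]$.

Add bells of singles of opposite systems at times $s<t$. Their intensity is $2x^2\,ds\,dt$. If $s<L^\circ$, the first bell gives one system an extra idle server. If $t<\hat s$, the second bell restores equality before any decision differs, and $\Delta k=-1$. If $t>\hat s$, the arrival at $\hat s$ is a new single, and $\Delta k=0$. By (4), the coefficient of $x^2$ is
$$2\sum_i\pi_i\,\frac{i+1}{\rho-1}=a .$$

(iii) Exceptional cycles contribute $O(\epsilon(x^2+z/S))=o_\gamma(R)$. In the other cycles, $\Delta k>0$ requires a hit, by Lemma 3. Hits whose ring is at time $t$ have intensity $\rho w\,dt$ for $t\geq\epsilon$, and at most that for smaller $t$.

Add such a hit, with $t<L^\circ$. If $I(t)>0$, both systems serve the arrival at once and $\Delta k=0$. If $I(t)=0$, the system with the earlier departure serves her and the other loses her. The latter then has an extra idle server, which goes to a customer lost by the former, so $\Delta k=1$. Hence
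$$\mathbb E\sum_{\rm hits}\Xi(\Delta k)^+=(\rho\pi_0+o_\gamma(1))w,$$
and $\rho\pi_0=\rho-1$. The limit is unchanged if we keep only the cycles with exactly one hit and $\Delta k=1$. This proves both bounds.

(iv) By Lemma 3,
$$\ell_{\rm in}\le\epsilon N(\mathbf 1_{\rm exceptional}+\mathbf 1_{\rm hit})+N\ell_{\rm out}\mathbf 1_{\rm crowded}+\Sigma .$$
The terms other than $\Sigma$ contribute $o_\gamma(R)$.

Consider the triples in $\Sigma$ where the single rings at $t_0$, the arrival is at $s$, and the other ring is that of an old common customer. Since $\int_0^\infty u\,\mathbb P(D\ge u)\,du=\mathbb E[D^2]/2$, their intensity weighted by $t-s$ is
$$2x\,dt_0\cdot\rho\,ds\cdot(1-z)\,\mathbb E[D^2]/2 .$$
In the limit, the arriving customer becomes shifted exactly when $t_0<L^\circ$, $t_0<s<\hat t_0$ and $I(s)=0$. In that case one system serves her at $s$ and the other at $t$. Exactly one arrival in $(t_0,\hat t_0]$ finds $I=0$. So, given the past at $t_0$,
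$$\mathbb E\int_{t_0}^{\hat t_0}\rho\,\mathbf 1_{\{I(s)=0\}}\,ds=1 .$$
As $\mathbb EL^\circ=1$, these triples contribute $(1+o_\gamma(1))\,x\,\mathbb E[D^2]$. The limit is unchanged if we keep only the cycles with $\Sigma=\ell_{\rm in}$, which proves the lower bound.

The other triples with two distinct rings contribute $O((z+1/S)\,x\,\mathbb E[D^2])$. When the two rings coincide, the weighted intensity is $\rho x\,\mathbb E[D^2]\,ds$ and the integrand tends to 0. Indeed, in the limit the arrival is either served at once by both systems or lost by one of them. ∎

### 5.4 Comparison with the logistic process

We first show that $z$ becomes small and stays small. The index $n$ refers to successive quiet ticks.

**Lemma 5.** *Let $\gamma\in(0,1)$ and $\epsilon\le c\gamma^2$. There exists a deterministic $n_0\le C_\gamma S$ such that, from any state, $\mathbb P(z_n>\gamma)\le C_\gamma e^{-c_\gamma S}$ for all $n\ge n_0$. If $z_0\le\gamma/2$, one can take $n_0=0$.*

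*Proof.* We use Hajek's drift argument [9] on $Z=k+m$. We have $|\Delta Z|\le N$, and $\Delta Z\le0$ unless the cycle is crowded.

With probability at least $cy$, the cycle consists of a ring of a shifted customer, an arrival and a tick, with gaps larger than 1. With probability at least $cx^2$, it consists of rings of two opposite singles, an arrival and a tick, spaced in the same way. In both cases $\Delta Z=-1$. Thus
$$\mathbb E\Delta Z\le-c(x^2+y)+C\epsilon,$$
which is at most $-c\gamma^2$ when $z\ge\gamma/2$.

By Lemma 2, there are $\theta,\theta'>0$, depending on $\gamma$, such that $\mathbb Ee^{\theta\Delta Z}\le e^{-\theta'}$ in that region and $\mathbb Ee^{\theta\Delta Z}\le C$ everywhere. It follows that
$$\mathbb Ee^{\theta Z_n}\le e^{\theta Z_0-\theta'n}+C_\gamma e^{\theta\gamma S/2}.$$
Since $Z_0\le S$, Markov's inequality concludes the proof. ∎

By Lemma 4, a shift $\delta$ later produces a pair of singles with probability about $(\rho-1)\delta$. We account for these delayed births in advance, by adding a Poisson variable to $k$. Fix $\eta\in(0,1/20]$ and $B>1$, and set
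$$a^\pm=a(1+\eta)^{\mp1},\qquad\kappa^\pm=\kappa(1+\eta)^{\pm3},$$
$$p^+=(1+\eta)(\rho-1)\ell+\frac{4aBm}{S},\qquad p^-=\frac{(\rho-1)\ell}{1+\eta}.$$
For a function $\phi$ on $\mathbb N$, let $\langle\phi\rangle^\pm$ be the mean of $\phi(k+\Pi)$, where $\Pi$ is Poisson with parameter $p^\pm$. This is a function of the state, and it equals $\phi(0)$ when $z=0$.

**Lemma 6.** *There exists $\gamma=\gamma(\rho,\eta,B)>0$ such that the following holds when $\epsilon\le\gamma$ and $0<z\le\gamma$. For every increasing concave $f$,*
$$\mathbb E\,\Delta\langle f\rangle^+\le\frac{a^+}{S^2}\big\langle\mathcal L_{\kappa^+}f-Bg(0)\mathbf 1_{\{0\}}\big\rangle^+.\tag{5}$$
*If moreover $g(j-1)\le Bg(j)$ for all $j\ge1$, then*
$$\mathbb E\,\Delta\langle f\rangle^-\ge\frac{a^-}{S^2}\big\langle\mathcal L_{\kappa^-}f\big\rangle^-.\tag{6}$$

*Proof.* Let $F(k,p)$ and $G(k,p)$ be the means of $f(k+\Pi)$ and $g(k+\Pi)$, for $\Pi$ Poisson with parameter $p$. Then
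$$F(k+1,p)-F(k,p)=\partial_pF=G,\qquad-G\le\partial_pG\le0 .$$
Let $p=p^\pm$, $G=G(k,p)$ and $G_-=G(k-1,p)\ge G$. The terms containing $G_-$ are absent when $k=0$.

Write $\Delta p=p_{\rm in}-p_{\rm out}$, following the same decomposition of $\Delta\ell$ and $\Delta m$. For small $\gamma$, both terms are at most $\sqrt\gamma N$. A change of that size in $p$ multiplies $G$ by a factor between $\Xi^{-1}$ and $\Xi=e^{\sqrt\gamma N}$. Changing first $p$ and then $k$, we obtain
$$\Delta F\le G\big(\Xi p_{\rm in}-\Xi^{-1}p_{\rm out}+\Xi(\Delta k)^+\big)-G_-\Xi^{-1}\mathbf 1_{\{\Delta k=-1\}}.$$
Under the additional assumption on $g$, we also obtain
$$\Delta F\ge G\big(\Xi^{-1}p_{\rm in}-\Xi p_{\rm out}+\Xi^{-1}\mathbf 1_{\{\Delta k=1\}}\big)-G_-\Xi\big(\mathbf 1_{\{\Delta k=-1\}}+(2B)^{-\Delta k}\mathbf 1_{\{\Delta k\le-2\}}\big).$$

For $p=p^+$, Lemma 4 gives
$$\mathbb E\Delta F\le G\Big((1+\eta)\frac{a\kappa x}{S}-\eta(\rho-1)w-\frac{4aBy}{S}+o_\gamma(R)\Big)-(a-o_\gamma(1))x^2G_- .$$
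Each of the four terms of $o_\gamma(R)$ is absorbed by the corresponding main term. So, for small $\gamma$,
$$\mathbb E\Delta F\le\frac{a^+}{S^2}\big(\kappa^+kG-k^2G_-\big)-\Big(c\eta w+\frac{2aBy}{S}\Big)G.\tag{7}$$
For $p=p^-$, all the estimates of Lemma 4 that we need have only relative errors. They give
$$\mathbb E\Delta F\ge\frac{a^-}{S^2}\big(\kappa^-kG-k^2G_-\big)+c\eta wG.\tag{8}$$

The identity $\mathbb E[\Pi\phi(\Pi)]=p\,\mathbb E\phi(\Pi+1)$ yields
$$\langle\mathcal L_{\kappa^\pm}f\rangle^\pm-\big(\kappa^\pm kG-k^2G_-\big)=\kappa^\pm p\,G(k+1,p)-p\,\mathbb E\big[(2k+1+\Pi)\,g(k+\Pi)\big].$$
Since $g$ is non-increasing, the last expectation is at most $(2k+1+p)G$. Now $\kappa^\pm$, $k+1$ and $p$ are at most $C_B\gamma S$. After division by $S^2$, the right-hand side is therefore at most $C_B\gamma\,pG/S$ in absolute value. For small $\gamma$, this error uses at most half of the last term of (7) or (8). This proves (6).

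In (7), a term $-aBmG/S^2$ is left over. If $k=0$, then $m\ge1$, so $mG\ge g(0)\langle\mathbf 1_{\{0\}}\rangle^+$. If $k\ge1$, then $\langle\mathbf 1_{\{0\}}\rangle^+=0$. This proves (5). ∎

### 5.5 Proofs of the theorems

Given $\eta$ and $B$, choose $\gamma$ as in Lemma 6, and small enough that $|\mathbb EL-1|\le\eta$ in Lemma 4. Take $\epsilon$ small in terms of $\gamma$. From now on, the symbols $O(\cdot)$ and $o(\cdot)$ refer to $S\to\infty$ with $\eta,B,\gamma$ fixed.

Discard the period before the first quiet tick and the next $n_0$ cycles. Let $\Theta_0<\Theta_1<\cdots$ be the remaining quiet ticks, and define
$$M=\inf\{n:z_n=0\},\qquad M'=\inf\{n:z_n>\gamma\},\qquad M^*=M\wedge M'.$$
We have $\Theta_{M-1}\le ST\le\Theta_M$ when $M\ge1$. We shall use three further facts.

First, $\kappa\le C\epsilon^2S$. For $\epsilon$ small in terms of $\gamma$, Lemma 5 therefore gives
$$\mathbb P(M'\le S^3e^{2\kappa})=O(e^{-c_\gamma S}).\tag{9}$$

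Second, $\mathbb E\Theta_0^2=O(S^2)$. The cycle lengths have bounded conditional variances, and their conditional means lie in $[1-\eta,1+\eta]$ before $M'$. By Doob's inequality,
$$\mathbb E\max_{i\le n\wedge M'}\big((|\Theta_i-i|-\eta i)^+\big)^2=O(n+S^2).\tag{10}$$

Third, under (H), $k_0\to\infty$ in probability. Indeed, $\Theta_0/S$ is tight. The customers initially in service in the first system are singles, and they remain in service at time $tS$ independently with probability $e^{-t}$.

*Proof of Theorem 1.* Fix $\lambda>0$ and $B\ge2\sup_S\kappa_S+4+2\lambda$. Let $u^\pm$ be the function of Lemma 1(ii) with parameters $\kappa^\pm$ and $\lambda a/a^\pm$. Set $\beta=(1+\lambda a/S^2)^{-1}$.

Apply Lemma 6 to $1-u^\pm$. Up to time $M^*$, the process $\beta^n\langle u^+\rangle^+_n$ is a submartingale and $\beta^n\langle u^-\rangle^-_n$ is a supermartingale. Both brackets lie in $[0,1]$ and equal 1 at time $M$. By optional stopping,
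$$\mathbb E\langle u^+\rangle^+_0\le\mathbb E\beta^{M^*},\qquad\mathbb E[\beta^M;M<M']\le\mathbb E\langle u^-\rangle^-_0 .$$
By (9), both expectations involving $\beta$ equal $\mathbb Ee^{-\lambda aM/S^2}+o(1)$. Since $k_0\to\infty$, Lemma 1 gives $\mathbb E\langle u^\pm\rangle_0^\pm=u^\pm(\infty)+o(1)$.

The total number of cycles before coupling does not depend on $\eta$, and differs from $M$ by $O(S)$. Let $S\to\infty$ and then $\eta\to0$, using the continuity in Lemma 1. We find that $aM/S^2$ converges in distribution to $\zeta_\infty(\lim\kappa_S)$.

Finally, (10) with $n$ a large multiple of $S^2$ shows that $|ST-M|\le\eta M+o(S^2)$ in probability. As $\eta$ is arbitrary, the theorem follows. ∎

*Proof of Theorem 2.* Take $B=1/\eta$. It suffices to prove the statements with $C\eta$ in place of $\eta$.

*Upper bound in (i).* Apply (5) to $f(j)=\mathbb E\zeta_j(\kappa^+)$. By Lemma 1(i), the drift of $\langle f\rangle^+$ is at most $-a^+/S^2$ before $M^*$. Hence $\mathbb EM^*\le2S^2e^{\kappa^+}/a^+$. By Markov's inequality, (9) and (10), we have $T\le Se^{(1+\eta)\kappa^+}$ with probability tending to 1.

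*Lower bound in (i).* Let $q=\lfloor\kappa^-\rfloor$. Define $f$ by $f(0)=0$, $g(0)=1$ and
$$\frac{g(j)}{g(j-1)}=\max\Big(\frac jq,\eta\Big)\quad(1\le j\le q),\qquad g(j)=g(q)\frac{q^2}{j^2}\quad(j>q).$$
This function is bounded and satisfies the assumptions of (6). We have $\mathcal L_{\kappa^-}f(j)\ge0$ for $j\le q$, and $\mathcal L_{\kappa^-}f(j)\ge-4q^2g(q)$ for $j>q$. Moreover,
$$\frac1q\log g(q)\longrightarrow\int_0^1\log\max(t,\eta)\,dt=-(1-\eta).$$

Let $H_n=f(\infty)-\langle f\rangle^-_n\ge0$. We have $g(j)=\eta^j$ for $j\le\eta q$, and the remaining increments sum to at most $2q\eta^{\lfloor\eta q\rfloor}$. So $H_0\le2\eta^{k_0}+o(1)$. By (6), uniformly in $n\le n_1:=\lfloor S^2e^{(1-2\eta)q}\rfloor$,
$$\mathbb EH_{n\wedge M^*}\le\mathbb EH_0+\frac{4a^-q^2g(q)\,n}{S^2}\le2\,\mathbb E\eta^{k_0}+o(1).\tag{11}$$
The right-hand side tends to 0. Since $H_M\ge1$, (9) gives $\mathbb P(M\le n_1)\to0$. The lower bound then follows from (10).

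*Proof of (ii).* Write $t=t_S$, and let $St/2\le n\le2St$. Then $n\le n_1$ for large $S$. Set
$$\bar k=\frac1n\,\mathbb E\sum_{i<n\wedge M^*}k_i ,$$
and define $\bar\ell$ in the same way. Lemma 4 gives $\mathbb E\Delta\ell\le-w/2+o_\gamma(1)(x+1/S)$. We sum this over the cycles, using $n\ge S^2$ and the fact that $\ell_0\le\gamma^2S$ when $M^*>0$. For small $\gamma$ we obtain
$$(\rho-1)\bar\ell\le\eta(\bar k+1).\tag{12}$$

Now apply Lemma 6 to $\tilde f(j)=\sum_{i=1}^j1/i$. It satisfies $\mathcal L_\kappa\tilde f(j)=\kappa\phi(j)-j$ with $\phi(j)=j/(j+1)$, and $0\le\langle\tilde f\rangle^\pm=O(\log S)$ in every state. As $n\ge S^2\log S/2$, summing (5) and (6) gives
$$\bar k\le\kappa^++O(1),\qquad\bar k+(\rho-1)\bar\ell\ge\frac{\kappa^-}{n}\sum_{i<n}\mathbb E\big[\langle\phi\rangle_i^-;\,i<M^*\big]-O(1).$$
For each fixed $j$ we have $H_i\ge\eta^j\langle\mathbf 1_{[0,j]}\rangle^-_i$. Also $\mathbb P(M^*\le n)\to0$. By (11), the last expectations therefore tend to 1 uniformly in $i<n$. With (12), this gives $|\bar k/\kappa-1|\le C\eta$ for large $S$.

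In one cycle, the number of young customers served by exactly one system is $X+2\Delta k+Y$, where $Y$ counts those among them who ring in the cycle. Lemma 4(i) gives $\mathbb EX=(2+o_\gamma(1))x$. Lemma 3(ii) and the factors of Section 5.1 give $\mathbb EY=O(z/S)$. No such customer arrives after $\Theta_M$. By (9) and the Cauchy–Schwarz inequality, the event $\{M'\le n\}$ contributes $o(n/S)$. Thus the mean number of such customers arriving before $\Theta_n$ is
$$(2+o_\gamma(1))\frac{n\bar k}{S}+O\Big(S+\frac nS\Big),$$
and the last term is $o(\kappa t)$.

Finally, take $n_\pm=\lfloor(1\pm2\eta)St\rfloor$. By (9) and (10), we have $\Theta_{n_-}\le St\le\Theta_{n_+}$ outside an event of probability $O(S^{-2})$. The numbers of arrivals involved have $L^2$ norm $O(St)$, so that event contributes $O(t)=o(\kappa t)$. This proves (ii). ∎

*Proof of Theorem 3.* Treat time 0 as a quiet tick, with $k_0=1$ and $m_0=0$. By Lemma 5 we may take $n_0=0$ and $\Theta_0=0$, so (9) and (10) hold. In the proof of Theorem 1, we now have $\langle u^\pm\rangle_0^\pm=u^\pm(1)$, which gives the limit $\zeta_1$. In the proof of Theorem 2(i), the upper bound is unchanged, and the right-hand side of (11) becomes $2\eta+o(1)$. ∎
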